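\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bS}{\mathbf S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\title{How Much Do Tiers Reduce the Cost of Learning New Products?\\
The Minimax Regret of the Sequential Multinomial Logit Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sellers often spread their recommendations over several tiers, and it has been argued that this makes it cheaper to learn about new products. We determine by how much. In the sequential multinomial logit (SMNL) bandit, $K$ products with unknown valuations are launched on $L$ dates within $T$ periods, and each customer browses $W$ disjoint tiers. We prove that the minimax regret is
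\[
\sqrt T\cdot\min\Big\{1,\ \frac{\sqrt{W+\min\{L,\sqrt K\}}}{W}\Big\}
\]
up to logarithmic factors, once $K\ge 2W$ and $T\ge K^5$. The upper bound holds for all parameters with an additive term $\tilde O(K)$, and improves on the known bound $\tilde O(\sqrt{KT}+K)$. Regret is measured against the exact optimum, which is NP-hard to compute and need not be ordered by profit. The result shows that tiers divide the cost of learning by $\sqrt W$, that about $W$ launch dates can be absorbed for free, and that about $W^2$ sufficiently large launches erase the benefit.
\end{abstract}

\section{Introduction}
A seller who keeps launching products has to learn their appeal while selling them. She often presents them in tiers, such as successive pages or messages, and a customer sees a tier only after declining the earlier ones. \citet{cs19} introduced the SMNL bandit to study this situation. They obtained regret $\tilde O(\sqrt{KT}+K)$ for $K$ products and $T$ customers. They also argued that tiers soften the risk of new products, because an unprofitable product is cheaper to test in a later tier.

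Their regret bound does not reflect this benefit, since it does not improve with the number of tiers. Nor is it clear that it should. With one tier, the seller only needs to find a profit threshold. With several tiers and no duplication of products, she must solve a partitioning problem that depends on every individual valuation, and she gets little feedback from the later tiers. Do tiers make learning cheaper or more expensive, and does the answer survive frequent launches?

We answer both questions by finding the minimax regret. The main observation is that an extra tier is worth only $O(1/W^2)$ to a seller who already has $W$ of them. This forces competing optimal offerings to assign nearly the same marginal profit to nearly every product, even when they are very different as partitions. Most of the estimation error therefore cancels when they are compared. We make three contributions.
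\begin{enumerate}
\item We describe optimal tiered offerings through their marginal profits. These are close to an increasing function of the unit profit, and that function depends little on which optimum is chosen (Section~\ref{s:offline}).
\item We give a learning algorithm with regret $\tilde O(\sqrt{\Psi T}+K)$, where
\[
\Psi=\min\Big\{1,\ \frac{W+\min\{L,\sqrt K\}}{W^2}\Big\}
\]
and $L$ is the number of launch dates (Theorem~\ref{t:upper}). The algorithm does not know the launch schedule. The term $\sqrt{\Psi T}$ never exceeds $\sqrt T$. It is of order $\sqrt{T/W}$ if $L\le W$, and also for every schedule if $K\le W^2$.
\item We prove a matching lower bound $\Omega(\sqrt{\Psi T})$ (Theorem~\ref{t:lower}). It identifies two separate costs: balancing the tiers, and relearning the last tier after each large launch.
\end{enumerate}
These results concern the statistical cost of learning. Our algorithm does not run in polynomial time.

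\section{Literature review}
One related line of work is assortment optimization with known preferences. Under the multinomial logit (MNL) model, a profit threshold is optimal \citep{tv04}. For sequential offerings with disjoint stages, \citet{lmt20} prove NP-hardness and give an approximation scheme for a fixed number of stages. \citet{fs22} develop further approximation schemes. We need a different kind of structure, namely one that controls how the optimum reacts to estimation error.

A second line is learning to choose assortments. With a capacity constraint, the MNL bandit has regret $\tilde\Theta(\sqrt{KT})$ \citep{aagz19,cw18}. Without one, \citet{cwz18} obtain the optimal rate $\Theta(\sqrt T)$ by searching for the threshold. This is our case $W=L=1$, where their bound is sharper than ours, as it has no logarithms and no additive term. Their method relies on profit ordering, which already fails for $W=2$.

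Closest to our work are \citet{cs19} and the later paper \citet{cs24}, which treats no-duplication constraints, capacities and contexts. For cascading models with limited display, there are bounds that do not grow with the length of the cascade \citep{vsss22,cuo23}. \citet{bdl26} study the exploration of new products in a Bayesian model with one capacitated tier. To our knowledge, no earlier result for disjoint tiers has a leading term that is bounded in $K$ or decreasing in $W$, and none determines the effect of launches.

We borrow three tools. Counting sales between no-purchases, and the use of optimistic valuations, come from \citet{aagz19} and were adapted to tiers by \citet{cs19}. Lemma~\ref{l:diff} is a form of the performance difference lemma \citep{kl02}. Playing the most uncertain pair of plausible optima is an idea from preference-based bandits \citep{s21}.

\section{Problem formulation}
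\subsection{Customer's behavior}
Product $i$ has a known profit $r_i\in[0,1]$ and a valuation, or \emph{weight}, $v_i\in(0,1]$. We write $v(A)=\sum_{i\in A}v_i$. An \emph{offering} $\bS=(S_1,\dots,S_W)$ consists of pairwise disjoint, possibly empty, sets of available products. A customer who reaches tier $k$ buys $i\in S_k$ with probability $v_i/(1+v(S_k))$ and leaves. If she buys nothing, she \emph{passes} the tier and every product in it, and moves on. This is the model of \citet{cs19} with every product eligible for every tier and no product shown twice.

\subsection{Seller's problem}
For an offering $\bS$ and a weight vector $u$, let
\[
U_k=u(S_k),\qquad \pi_k=\prod_{j\le k}(1+U_j)^{-1},\qquad \pi_0=1 .
\]
Tier $k$ is passed with probability $\pi_k$, and $i\in S_k$ is bought with probability $p_i=\pi_ku_i$. Let $\theta_k$ be the expected profit from a customer who reaches tier $k$, with $\theta_{W+1}=0$. Conditioning on her choice in tier $k$ gives
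\begin{equation}\label{e:bell}
\sum_{i\in S_k}u_i(r_i-\theta_k)=\theta_k-\theta_{k+1}.
\end{equation}
The expected profit is $R(\bS,u)=\theta_1$, and its maximum is $\OPT_W(u)$. We let $\bS(u)$ be an optimal offering with the fewest products, with remaining ties broken by a fixed rule.

There are at most $K$ products and $T$ periods. We put
\[
\ell=\lceil\log_2(2KT)\rceil,\qquad \delta=2^{-2\ell},\qquad \lambda=16/W^2 .
\]
We write $A\lesssim B$ if $A\le C\ell^CB$ for a universal constant $C$. The symbols $O,\Omega,\Theta$ hide universal constants only. If $W\ge K$, listing the products one per tier by decreasing profit is always optimal (Lemma~\ref{l:tier}), so we assume $W\le K$.

\section{Structure of optimal tiered offerings}\label{s:offline}
A small example shows why thresholds do not suffice.

\medskip\noindent\textbf{Example 1.} Let $W=2$, $r=(1,0.99,0.98)$ and $u=(\frac12,1,\frac12)$. The best profit-ordered offering is $(\{1\},\{2,3\})$, which earns $0.728$. The offering $(\{1,3\},\{2\})$ balances the tiers and earns $0.7425$.

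\subsection{The value of a tier}
\begin{lemma}\label{l:diff}
If $\bS$ and $\bS'$ have the same number of tiers, then
\[
R(\bS',u')-R(\bS,u)=\sum_k\pi'_k\Big[\sum_{i\in S'_k}u'_i(r_i-\theta_k)-\sum_{i\in S_k}u_i(r_i-\theta_k)\Big],
\]
where primed quantities refer to $(\bS',u')$.
\end{lemma}
\begin{proof}
By \eqref{e:bell}, $(1+U'_k)(\theta'_k-\theta_k)$ equals the $k$th bracket plus $\theta'_{k+1}-\theta_{k+1}$. Multiply by $\pi'_k$ and sum.
\end{proof}

Let $Y$ be the profit from one customer, and define $G_{\bS,u}(r)=E(r-Y)^+$ for $r\in[0,1]$. Let $G^\infty_u$ be this function for the \emph{sorted list}, which shows all products, one per tier, by decreasing profit.

\begin{lemma}\label{l:tier}
\begin{enumerate}
\item[(a)] $\OPT_{W+1}(u)\le\OPT_W(u)+\lambda$.
\item[(b)] The probability of a purchase from a set $F$ does not decrease when products outside $F$ are deleted. It is at most $1-q_F$, where $q_F=\prod_{i\in F}(1+u_i)^{-1}$.
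\item[(c)] $0\le G_{\bS,u}(r)-G^\infty_u(r)\le 32/W+\OPT_W(u)-R(\bS,u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Merge tiers $k$ and $k+1$ of an offering with $W+1$ tiers. Since $1+U_k+U_{k+1}\le(1+U_k)(1+U_{k+1})$, only the products of $S_k$ lose purchase probability. The loss is at most
\[
\frac{\pi_{k-1}U_kU_{k+1}}{(1+U_k)(1+U_k+U_{k+1})}\le\pi_{k-1}\Big(1-\frac{\pi_{k+1}}{\pi_{k-1}}\Big)^2\le4\big(\sqrt{\pi_{k-1}}-\sqrt{\pi_{k+1}}\big)^2 .
\]
The $W$ differences $\sqrt{\pi_{k-1}}-\sqrt{\pi_{k+1}}$ sum to at most $2$, so one of them is at most $2/W$.

(b) The first claim is Lemma~\ref{l:diff} with profit $1$ on $F$ and $0$ elsewhere. For the second, delete all products outside $F$ and use $1+U_k\le\prod_{i\in S_k}(1+u_i)$.

(c) The sorted list attains the bound in (b) for every set $\{i:r_i>x\}$. Its profit $Y^\infty$ therefore stochastically dominates $Y$, and
\[
G_{\bS,u}(r)-G^\infty_u(r)=\int_0^r\big(P(Y^\infty>x)-P(Y>x)\big)\,dx\in[0,\,EY^\infty-EY].
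\]
By (a), $EY^\infty\le\OPT_W(u)+\sum_{j\ge W}16/j^2\le\OPT_W(u)+32/W$.
\end{proof}

\subsection{Marginal profits}
For the rest of this section, $\bS=\bS(u)$. The \emph{marginal profit} of $i\in S_k$ is $g_i=\pi_k(r_i-\theta_k)$, the derivative of $R(\bS,u)$ in $u_i$. Set $g_i=0$ if $i$ is not offered, and let $\hat g_i=(1+u_i)g_i$. Define
\[
g(r)=\max_{k\le W}\pi_k(r-\theta_k)^+,\qquad h_c(r)=\pi_{c-1}(r-\theta_c)\quad(1\le c\le W+1),\qquad h=\max_ch_c .
\]
These functions are nondecreasing and $1$-Lipschitz. For a very light product with profit $r$, the value $g(r)$ is its marginal profit in the best existing tier, and $h_c(r)$ is its marginal profit in a new tier inserted before tier $c$. We call $d_i=h(r_i)-\hat g_i$ the \emph{deficit} of product $i$.

\begin{lemma}\label{l:local}
\begin{enumerate}
\item[(a)] Every offered product has $g_i>0$. Hence $\theta_k\ge\theta_{k+1}$, strictly if $S_k\neq\emptyset$.
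\item[(b)] Every product satisfies $g_i\le g(r_i)\le(1+u_i)^2g_i$.
\item[(c)] If $i\in S_k$, then $\hat g_i\le\min\{h_k(r_i),h_{k+1}(r_i)\}\le1$. All deficits are nonnegative.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{l:diff}, deleting $i\in S_k$ changes the profit by $-\pi'_ku_i(r_i-\theta_k)$, which must be negative. Then apply \eqref{e:bell}.

(b) If $i$ is not offered, adding it to a tier cannot help, so $g(r_i)=0$. Moving $i$ from tier $k$ to tier $l$ cannot help either, so
\begin{equation}\label{e:move}
\pi'_l(r_i-\theta_l)\le\pi'_k(r_i-\theta_k).
\end{equation}
The move changes each $\pi_j$ by a factor between $(1+u_i)^{-1}$ and $1+u_i$, which gives the claim.

(c) Use $(1+u_i)\pi_k\le\pi_{k-1}$ and $u_i(r_i-\theta_k)\le\theta_k-\theta_{k+1}$. For a product that is not offered, $d_i\ge h_{W+1}(r_i)\ge0$.
\end{proof}

Because an extra tier is worth little, only a small total weight can gain much from being moved into one.

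\begin{lemma}\label{l:extract}
For every $c$ and every $z\ge20/W$, the set $F=\{j:h_c(r_j)-\hat g_j\ge z\}$ satisfies $u(F)\le4\lambda/z$.
\end{lemma}
\begin{proof}
We may assume $z\le1$. Insert an empty tier before tier $c$ and move a set $A\subseteq F$ into it. Put
\[
\mu=u(A),\qquad \Pi=\prod_{j\in A}(1+u_j)\ge1+\mu,\qquad \rho=\prod_{k<c}\frac{1+U_k}{1+u(S_k\setminus A)}\ge1 .
\]
The new tier is passed with probability $\rho\pi_{c-1}/(1+\mu)$. The old tier $k$ is now passed with probability at most $\rho\pi_k\Pi/(1+\mu)$. Since $\Pi g_j\le\hat g_j+e^{\mu-u_j}-1$, Lemmas~\ref{l:diff} and~\ref{l:tier}(a) give
\[
\lambda\ge\frac{\rho}{1+\mu}\sum_{j\in A}u_j\big(h_c(r_j)-\Pi g_j\big)\ge\frac{\rho}{1+\mu}\sum_{j\in A}u_j\big(z-(e^{\mu-u_j}-1)\big).
\]
Taking $A=\{j\}$ shows that $u_j\le2\lambda/z$ on $F$. The same inequality shows that $\mu\le z/4$ implies $\mu\le4\lambda/z$. If $u(F)>4\lambda/z$, we could choose $A$ with $4\lambda/z<\mu\le6\lambda/z\le z/4$, a contradiction.
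\end{proof}

The next result shows that $\hat g_i$ is close to $G_{\bS,u}(r_i)$ unless the deficit is large, and that large deficits are rare. By Lemma~\ref{l:tier}(c), the function $G_{\bS,u}$ is nearly the same for all good offerings.

\begin{proposition}\label{p:deficit}
\begin{enumerate}
\item[(a)] $0\le G_{\bS,u}(r)-h(r)\lesssim1/W$ for all $r\in[0,1]$.
\item[(b)] Suppose $d_i\ge z\ge40/W$. Then $u_i\le4\lambda/z\le z/25$. Moreover, the products $j$ with $|r_j-r_i|\le z/4$ and $u_j\le z/8$ have total weight at most $8\lambda/z$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $c$ attain $h(r)$. As $h_c(r)=E[(r-Y)1\{\text{tiers }1,\dots,c-1\text{ are passed}\}]$,
\[
G_{\bS,u}(r)-h(r)=\sum_{k<c}\sum_{j\in S_k}p_j(r-r_j)^++\sum_{k\ge c}\sum_{j\in S_k}p_j(r_j-r)^+ .
\]
Take $j\in S_k$ with a nonzero term. Let $c'=k$ if $k<c$, and $c'=k+1$ otherwise. Then $s_j=|\pi_{c-1}-\pi_{c'-1}|$ is the probability of a purchase in the tiers between the insertion point and tier $k$, including tier $k$. Lemma~\ref{l:local}(c) and $h_c(r)\ge h_{c'}(r)$ give
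\[
h_c(r_j)-\hat g_j\ge h_c(r_j)-h_{c'}(r_j)\ge s_j|r_j-r| .
\]
Let $z=20/W$. By Lemma~\ref{l:extract}, the terms with $s_j|r_j-r|\ge z$ sum to at most $4\lambda/z=O(1/W)$. The others sum to at most
$\sum_jp_j\min\{1,z/s_j\}\le2\int_0^1\min\{1,z/s\}\,ds\lesssim1/W$.

(b) Let $c$ attain $h(r_i)$. The bound on $u_i$ is Lemma~\ref{l:extract}. The function $h_c-g$ is $1$-Lipschitz, and Lemma~\ref{l:local} gives $\hat g_j\le g(r_j)+u_j$ and $g(r_i)\le\hat g_i+u_i$. So each $j$ in the statement satisfies
\[
h_c(r_j)-\hat g_j\ge d_i-u_i-z/4-u_j\ge z/2 .
\]
Apply Lemma~\ref{l:extract} again.
\end{proof}

\subsection{Visibility of profitable products}
A heavy tier is rarely passed, which slows learning. We now bound how much weight can be involved. Let $M(r)=1+u(\{i:r_i\ge r\})$.

\begin{proposition}\label{p:visible}
If $g(r)\ge\delta$, there are a tier $m$ and a number $w\in[\delta/4,1]$ such that:
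\begin{enumerate}
\item[(a)] all products with $r_i\ge r$ lie in tiers $1,\dots,m$, and $g(r)\le4\pi_mw$;
\item[(b)] $M(r-w/2)\lesssim\min\{1/w,\ g(r)^{-1/2},\ 1+\lambda/g(r)\}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first establish three facts:
\begin{align}
\pi_k(\theta_k-\theta_{k+1})&\le2\lambda&&\text{if }U_k\ge7,\label{e:f1}\\
\theta_k-\theta_{k+1}&\le4/(1+U_k)&&\text{if }k<W,\label{e:f2}\\
U_{k+1}&\ge U_k-1&&\text{if }k<W.\label{e:f3}
\end{align}
They are trivial if $S_k$ is empty. Otherwise, let $\bar r\ge\theta_k$ be the weighted average profit of $S_k$, so that $\theta_k=\bar r-(\bar r-\theta_{k+1})/(1+U_k)$. Split $S_k$ into two tiers whose weights differ by at most $1$, and put the one with the higher average profit first. A customer who reaches them passes both with probability at most $4/(1+U_k)^2$. A purchase from them has expected profit at least $\bar r$.

If we keep the later tiers and $U_k\ge7$, we gain at least $\pi_k(\bar r-\theta_{k+1})/2$. Lemma~\ref{l:tier}(a) then gives \eqref{e:f1}. If $k<W$ and we discard the later tiers, the offering is feasible. Hence $\bar r-4/(1+U_k)^2\le\theta_k$, which gives \eqref{e:f2}. Finally, \eqref{e:move} with $l=k+1$ gives $\theta_k-\theta_{k+1}\le(U_{k+1}+1)(r_i-\theta_k)$ for $i\in S_k$. Multiplying by $u_i$ and summing yields \eqref{e:f3}.

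Now take any $r$ with $g(r)\ge\delta/8$. Let $m$ be the last tier with $\pi_m(r-\theta_m)\ge g(r)/4$, and put $w=r-\theta_m\ge g(r)/4$. Let tier $k\le m$ attain $g(r)$. A product with $r_i\ge r$ is offered, by Lemma~\ref{l:local}(b). If it lies in a tier $l>k$, then $\theta_l\le\theta_k$, and the same lemma gives
\[
\frac{r-\theta_k}{r-\theta_l}\le\frac{r_i-\theta_k}{r_i-\theta_l}\le\frac{4\pi_l}{\pi_k}.
\]
Thus $l\le m$, proving (a).

Put $\Lambda=2\ell+5$, so that $\pi_m\ge2^{-\Lambda}$. Among tiers $1,\dots,m$, at most $\Lambda$ have weight at least $1$, and the others have total weight at most $\Lambda$. Products with $r_i\ge r$ have $g_i\ge g(r)/4$, and $\sum_{i\in S_k}u_ig_i=\pi_k(\theta_k-\theta_{k+1})$. By \eqref{e:f1}, such products weigh at most $8\lambda/g(r)$ in any tier with $U_k\ge7$. Therefore
\begin{equation}\label{e:m1}
M(r)\lesssim1+\lambda/g(r).
\end{equation}

Suppose $k<m$ and $U_k\ge2\Lambda$. By \eqref{e:f3}, those of the tiers $k,\dots,k+\Lambda$ that exist have weight at least $U_k/2$. Hence $m<k+\Lambda$, and \eqref{e:f2} gives $U_k(\theta_k-\theta_m)\le8\Lambda$. This bound is trivial when $U_k<2\Lambda$. Products that are not offered have $r_i\le\theta_m$, so \eqref{e:bell} gives
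\[
\sum_iu_i(r_i-\theta_m)^+\le\theta_1+\sum_{k<m}U_k(\theta_k-\theta_m)\le1+\Lambda+8\Lambda^2 .
\]
Thus $M(r-w/2)\lesssim1/w$. Since $\pi_m\le1/M(r)$ by (a), we also get
\begin{equation}\label{e:m2}
g(r)\le4\pi_mw\lesssim M(r)^{-2}.
\end{equation}
If $g(r)\ge\delta$, then $g(r-w/2)\ge\pi_mw/2\ge g(r)/8\ge\delta/8$. Applying \eqref{e:m1} and \eqref{e:m2} at $r-w/2$ completes (b).
\end{proof}

\section{Learning the valuations}
\subsection{Online setup}
An instance has at most $K$ products, launched on at most $L$ distinct dates. The initial catalog counts as one launch. The seller knows $W$, $K$ and $T$, and learns of a product and its profit only at launch. In period $t$ she chooses an offering $\bS^t$ from the set $X_t$ of launched products and observes the purchase, if any. This also tells her which products were passed. We impose no minimum amount of learning per product. The regret is
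\[
\mathrm{Reg}(T)=E\sum_{t=1}^T\big[\OPT_W(v|_{X_t})-R(\bS^t,v)\big].
\]

For the upper bound we round profits down to the grid $2^{-\ell}\{0,\dots,2^\ell-1\}$, which changes the regret by at most $1$. A \emph{cell} is a dyadic interval of this grid. Each grid point lies in $\ell+1$ cells, and each interval of the grid is a disjoint union of at most $2\ell$ cells.

\subsection{Estimators for groups of products}
\begin{lemma}\label{l:conc}
Let $A_t\subseteq X_t$ be determined before period $t$'s offering, and suppose $v(A_t)\le B$ for a fixed $B$. Let $Z_t$ count the customers $s\le t$ who buy from $A_s$, and let $Q_t=\sum_{s\le t}v(\{i\in A_s:\text{customer $s$ passes }i\})$. For a universal $C_0$, with probability at least $1-2^{-10\ell}$,
\[
|Z_t-Q_t|\le C_0\big(\sqrt{\ell(1+B)Q_t}+\ell(1+B)\big)\qquad\text{for all }t\le T.
\]
\end{lemma}
\begin{proof}
Fix $|x|\le1/(4(1+B))$. Consider a visit to a tier in which $A_t$ has weight $b$. Assign it the factor $e^x$ if the customer buys from $A_t$ there, the factor $1-b(e^x-1)$ if she passes, and the factor $1$ otherwise. The factor has conditional mean $1$, and $\ln(1-b(e^x-1))\ge-b(x+4(1+B)x^2)$. Hence $\exp(x(Z_t-Q_t)-4(1+B)x^2Q_t)$ is a supermartingale. Apply Ville's inequality with $x=\pm2^{-j}/(4(1+B))$ for $0\le j\le\ell$. With the stated probability, $|Z_t-Q_t|\le2^{-j}Q_t+O(2^j\ell(1+B))$ for all $t$ and $j$. Optimize over $j$, using $Q_t\le2^\ell$.
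\end{proof}

A new product is \emph{on probation} until it has sold $n_0=\lceil C_1\ell^3\rceil$ units, where $C_1$ is a large constant. During probation it has the optimistic weight $\bar u_i=\min\{1,2n_0/n\}$, where $n$ is its number of passes so far. At its $n_0$th sale it \emph{graduates}, and we record $b_i=n_0/\max\{n,1\}$. Its \emph{class} is the power of two $a$ with $a\le b_i<2a$. Let $n_{it}$ count its passes after graduation and before period $t$.

Let $\cP_t(a,J)$ list the graduates of class $a$ with profit in cell $J$, in order of graduation. A \emph{block} is a set of consecutive entries of such a list. For a block $A$ and $1\le m\le\min_{i\in A}n_{it}$, let $Z(A,m)$ be the sum, over $i\in A$, of the sales of $i$ between its graduation and its $m$th subsequent pass. The \emph{plausible set} $\cU_t$ consists of the vectors $u\in(0,1]^{X_t}$ such that
\begin{enumerate}
\item $u_i=\bar u_i$ for every product on probation;
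\item $|u_i-b_i|\le b_i/(10\ell)$ for every graduate;
\item $|Z(A,m)-m\,u(A)|\le C_0(\sqrt{\ell(1+B)Bm}+\ell(1+B))$ for all such $A$ and $m$, where $B=3a|A|$.
\end{enumerate}

\subsection{Learning algorithm}
Algorithm~\ref{a:main} finds the two plausible models that disagree most about what to offer, and follows one of them at random. The maximum in the algorithm is attained, because $\cU_t$ is compact and there are finitely many offerings.

\begin{algorithm}[h]
\caption{Learning by disagreement for the SMNL bandit}\label{a:main}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE put newly launched products on probation and form $\cU_t$;
\STATE if $\cU_t$ is empty, offer nothing and go to the next period;
\STATE choose $u,u'\in\cU_t$ to maximize $\Gamma_t=R(\bS(u),u)-R(\bS(u'),u)$;
\STATE offer $\bS(u)$ or $\bS(u')$, each with probability $1/2$;
\STATE observe the customer's choice and update the counts;
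\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $P_t$ for probability given the history before period $t$'s coin toss. Customer $t$ \emph{sweeps} cell $J$ if she passes every product of $X_t$ with profit in $J$. Let $e_t(J)$ be the $P_t$-probability of this event. For a graduate $i$ with $r_i\in J$, let $N_t(i,J)\le n_{it}$ count the sweeps of $J$ after $i$'s graduation and before $t$. Finally, let $v^t$ equal $v_i$ on graduates and $\bar u_i$ on products on probation.

\begin{lemma}\label{l:good}
On an event $\mathcal E$ of probability at least $1-1/T$, the following hold.
\begin{enumerate}
\item[(a)] For all $t$, we have $v^t\in\cU_t$ and $v^t\ge v$ on $X_t$. All classes satisfy $2^{-\ell}\le a\le1$. Over all periods, the plausible weights of a graduate of class $a$ lie in $[0.9a,2.2a]$ and are within a factor $1+1/(4\ell)$ of each other.
\item[(b)] For all $u,u'\in\cU_t$, the vector $\Delta=u-u'$ vanishes on products on probation. It satisfies $\Delta_i^2\lesssim v_i/(1+n_{it})$ on graduates. For $\cP=\cP_t(a,J)$,
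\begin{equation}\label{e:group}
\Delta(\cP)^2\lesssim(1+v(\cP))\sum_{i\in\cP}\frac{v_i}{1+N_t(i,J)} .
\end{equation}
\item[(c)] For all $i$ and $J\ni r_i$, we have $\sum_te_t(J)/(1+N_t(i,J))\lesssim1$, where the sum is over the periods after $i$'s graduation.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{l:conc} to each single product. For large $C_1$, it gives $v_in\le2n_0$ during probation and $|v_in-n_0|\le n_0/(10\ell)$ at graduation. This proves everything except constraint 3.

For that constraint, fix $a\le1$, $J$, $m$ and a range of positions in the list. Apply the lemma to the set of products that already occupy one of these positions, have $n_{it}<m$, and have $v_i\le3a$. The last requirement is automatic on the event just described. Once the block is complete and each member has $m$ passes, $Z_t=Z(A,m)$ and $Q_t=m\,v(A)\le mB$.

(b) Let each member of a block $A$ have at least $m\ge0$ passes since graduation. Then $\Delta(A)^2\lesssim B(1+B)/(1+m)$. This follows from constraint 3 if $mB\ge1$, and from $|\Delta(A)|\le B$ otherwise. Here $B=\Theta(v(A))$. Singletons give the bound on $\Delta_i$. Since $N_t(i,J)$ is nonincreasing along the list, $\cP$ splits into $O(\ell)$ blocks on which $1+N_t(i,J)$ varies by a factor of at most $2$. Cauchy--Schwarz gives \eqref{e:group}.

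(c) Let $x_t=1\{\text{customer $t$ sweeps }J\}/(1+N_t(i,J))$ after $i$'s graduation, and $x_t=0$ before. Then $\sum_tx_t\le1+\ln T$. Since $x_t\in[0,1]$, the process $\exp\sum_{s\le t}(\frac12E_sx_s-x_s)$ is a supermartingale. So $\sum_tE_tx_t=O(\ell)$ with probability at least $1-2^{-10\ell}$.

We have used at most $2^{5\ell}$ events, and a union bound finishes the proof.
\end{proof}

\section{Regret analysis with product launches}
We prove a slightly stronger bound than the one announced, in which the total valuation replaces $K$ inside $\Psi$.

\begin{theorem}[Upper bound]\label{t:upper}
Let $V=\sum_iv_i\le K$ and $\Psi_V=\min\{1,(W+\min\{L,\sqrt V\})/W^2\}\le\Psi$. On every instance, Algorithm~\ref{a:main} satisfies
\[
\mathrm{Reg}(T)\lesssim\sqrt{\Psi_VT}+K .
\]
\end{theorem}

The proof bounds $\Gamma_t$ in one period and then sums over the launch schedule. All pathwise statements below are made on $\mathcal E$.

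\subsection{Cancellation of estimation errors}
Fix $t$ and the pair $u,u'$ chosen by the algorithm. Put $\bS=\bS(u)$, $\bS'=\bS(u')$ and $\Delta=u-u'$. The symbols $g_i,g,d_i$ refer to $(\bS,u)$, and $g'_i,g',d'_i$ refer to $(\bS',u')$. Define
\[
\xi_t=K\delta+\sum_{i\text{ graduated}}\frac{P_t(\text{customer $t$ passes }i)}{1+n_{it}},\qquad \eta_t=\frac1W+\sqrt{\xi_t}.
\]
Each pass increases $n_{it}$ by one, so
\begin{equation}\label{e:xi}
E\sum_t\xi_t\lesssim K .
\end{equation}
For a graduate $i$, let $D_{it}=\max\{d_i,d'_i\}$ if this is at least $40/W$. In all other cases let $D_{it}=0$.

\begin{lemma}\label{l:linear}
We have $\Gamma_t\lesssim\xi_t+|\sum_i(g_i-g'_i)\Delta_i|$. Every graduate satisfies $|g_i-g'_i|\lesssim\eta_t+D_{it}$.
\end{lemma}
\begin{proof}
For any offering and any $z\in\cU_t$, Lemma~\ref{l:good}(a) and concavity of the logarithm give $\pi_k(v)\ge\pi_k(z)^{1+1/(4\ell)}$. In particular,
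\begin{equation}\label{e:pass}
\pi_k(v)\ge\pi_k(z)/2\qquad\text{whenever }\pi_k(z)\ge\delta/4 .
\end{equation}
For the offering $\bS$, write $\pi_k$ and $\tilde\pi_k$ for the pass probabilities under $u$ and $u'$, and let $\bar\pi_k$ be the larger one. Let $\nu_k$ be the sum of $1/(1+n_{it})$ over the graduates in $S_k$. As $\bS$ is offered with probability at least $1/2$, \eqref{e:pass} gives $\sum_k(\bar\pi_k+\delta)\nu_k=O(\xi_t)$. Lemma~\ref{l:good}(b), Cauchy--Schwarz and \eqref{e:bell} give
\[
\sum_{i\in S_k}|\Delta_i|\lesssim\sqrt{U_k\nu_k},\qquad\sum_{i\in S_k}|\Delta_i|(r_i-\theta_k)\lesssim\sqrt{(\theta_k-\theta_{k+1})\nu_k}.
\]
We also have $\sum_{j\le k}U_j/(1+U_j)\le\ln(1/\pi_k)\le2\ln(1/\bar\pi_k)$, and $x\ln(1/x)\lesssim x+\delta$ on $(0,1]$. Therefore
\[
|\pi_k-\tilde\pi_k|\le\bar\pi_k\Big|\ln\frac{\pi_k}{\tilde\pi_k}\Big|
\lesssim\bar\pi_k\sum_{j\le k}\frac{\sqrt{U_j\nu_j}}{1+U_j}
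\lesssim\Big((\bar\pi_k+\delta)\sum_{j\le k}\bar\pi_j\nu_j\Big)^{1/2}
\lesssim\sqrt{(\bar\pi_k+\delta)\xi_t}.
\]
Lemma~\ref{l:diff} states that
\begin{equation}\label{e:exact}
R(\bS,u)-R(\bS,u')=\sum_k\tilde\pi_k\sum_{i\in S_k}\Delta_i(r_i-\theta_k).
\end{equation}
Replacing $\tilde\pi_k$ by $\pi_k$ turns the right side into $\sum_ig_i\Delta_i$, with an error
\[
\lesssim\sqrt{\xi_t}\sum_k\sqrt{(\bar\pi_k+\delta)\nu_k(\theta_k-\theta_{k+1})}\lesssim\xi_t .
\]
The same argument applies to $\bS'$. The first claim follows, because optimality of $\bS'$ gives
\begin{equation}\label{e:double}
\Gamma_t\le[R(\bS,u)-R(\bS,u')]-[R(\bS',u)-R(\bS',u')].
\end{equation}

Next, $\sum_k\tilde\pi_kU_k=O(1)$, so \eqref{e:exact} is $\lesssim\sum_k\tilde\pi_k\sqrt{U_k\nu_k}\lesssim\sqrt{\xi_t}$ in absolute value. This cruder bound holds for both offerings and for any profits in $[0,1]$. With \eqref{e:double} it gives $\Gamma_t\lesssim\sqrt{\xi_t}$. With the profits $\min\{r_i,r\}$ it gives $|G_{\bS',u}(r)-G_{\bS',u'}(r)|\lesssim\sqrt{\xi_t}$. Lemma~\ref{l:tier}(c) gives $|G_{\bS,u}-G_{\bS',u}|\le32/W+\Gamma_t$. Hence $|G_{\bS,u}-G_{\bS',u'}|\lesssim\eta_t$.

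Proposition~\ref{p:deficit}(a) now yields $|\hat g_i-\hat g'_i|\lesssim\eta_t+D_{it}$. Finally, $|g_i-g'_i|\le|\hat g_i-\hat g'_i|+g'_i|\Delta_i|$. The last term is $\lesssim\sqrt{\xi_t}$, since $g'_i$ is at most the probability of passing $i$ under $(\bS',u')$.
\end{proof}

\subsection{Removing the dependence on the number of products}
Bounding $\sum_i(g_i-g'_i)\Delta_i$ term by term could cost a factor $\sqrt K$. We instead use the monotonicity of $g$ and $g'$ to express most of it through errors on cells.

Let $\bar g_t=\max\{g,g'\}$. For $x$ with $\bar g_t(x)\ge\delta$, apply Proposition~\ref{p:visible} to a model that attains this maximum. Call the resulting number $w_t(x)$, and put
\[
M_t(x)=1+v(\{i\in X_t:r_i\ge x-w_t(x)/2\}).
\]
The true weights are at most twice the plausible ones. So the proposition and \eqref{e:pass} give, for every cell $J$ with smallest point $x$,
\begin{equation}\label{e:vis}
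\bar g_t(x)\le16\,e_t(J)\,w_t(x),\qquad M_t(x)\lesssim\min\Big\{\frac1{w_t(x)},\ \frac1{\sqrt{\bar g_t(x)}},\ 1+\frac{\lambda}{\bar g_t(x)}\Big\}.
\end{equation}
For such a cell and a graduate $i$ with $r_i\in J$, define
\[
\varphi_t(i,J)=\big(\min\{\bar g_t(x),1/W\}+D_{it}\big)\,w_t(x)M_t(x),\qquad
\sigma_t^2=\sum_{(i,J)}\varphi_t(i,J)\,\frac{v_i\,e_t(J)}{1+N_t(i,J)} .
\]
The sum is over these pairs, and we set $\varphi_t=0$ on all other pairs.

\begin{lemma}\label{l:one}
$\Gamma_t\lesssim\xi_t+\sqrt{W\eta_t}\,\sigma_t$.
\end{lemma}
\begin{proof}
There are $O(\ell)$ classes, so it suffices to bound $\sum_i(g_i-g'_i)\Delta_i$ over one class $a$. We drop the index $t$. Let $\psi$ clip a number to the interval $[\delta,\eta/a]$, and write
\[
g_i-g'_i=\gamma_i+\zeta_i,\qquad\gamma_i=\psi(g(r_i))-\psi(g'(r_i)).
\]
We claim that
\begin{equation}\label{e:split}
|\gamma_i|\lesssim\eta+D_i,\qquad|\zeta_i|\lesssim\delta+\min\{a\bar g(r_i),\eta\}.
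\end{equation}
Lemma~\ref{l:local}(b) gives $0\le g(r_i)-g_i\le7ag_i$. Hence $0\le\psi(g(r_i))-\psi(g_i)\le7\eta$, and likewise for $g'$. Lemma~\ref{l:linear} then gives the bound on $\gamma_i$. If $a\bar g(r_i)\le\eta$, no clipping from above occurs, and the bound on $\zeta_i$ is immediate. Otherwise $a>1/W$, so Proposition~\ref{p:deficit}(b) gives $D_i=O(\lambda/a)=O(1/W)$. In that case $|\zeta_i|\le|g_i-g'_i|+|\gamma_i|\lesssim\eta$.

\emph{The terms $\zeta_i$.} The $\delta$ in \eqref{e:split} and the products with $\bar g(r_i)<\delta$ contribute $\lesssim K\delta\le\xi$. For the remaining products, summing in order of decreasing profit gives $\sum_iv_i/M(r_i)\le\ln(1+K)$. Thus $\sum_ia/M(r_i)\lesssim1$. Also,
\[
\min\{a\bar g,\eta\}^2/a\le\bar g\min\{\bar g,\eta\}\le W\eta\,\bar g\min\{\bar g,1/W\}.
\]
Cauchy--Schwarz and \eqref{e:vis} with $J=\{r_i\}$ now give
\[
\Big(\sum_i\min\{a\bar g(r_i),\eta\}|\Delta_i|\Big)^2\lesssim W\eta\sum_i\bar g(r_i)\min\{\bar g(r_i),1/W\}\frac{M(r_i)v_i}{1+n_i}\lesssim W\eta\,\sigma^2 .
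\]

\emph{The terms $\gamma_i$.} Let $I_y$ be the set of grid points at which exactly one of $g,g'$ exceeds $y$. By monotonicity, $I_y$ is an interval, and the same function is the larger one throughout it. It is empty for $y\ge1$. Partition it into a family $\mathcal J_y$ of at most $2\ell$ cells. Then
\[
\Big|\sum_i\gamma_i\Delta_i\Big|\le\int_\delta^{\eta/a}\sum_{J\in\mathcal J_y}|\Delta(\cP(a,J))|\,dy .
\]
Since $\int_\delta^1dy/y\lesssim1$, Cauchy--Schwarz gives
\[
\Big(\sum_i\gamma_i\Delta_i\Big)^2\lesssim\sum_J\Delta(\cP(a,J))^2\int_\delta^{\eta/a}y\,1\{J\in\mathcal J_y\}\,dy .
\]
Fix $J$ with smallest point $x$. The levels $y$ that contribute to its integral lie in $[\delta,\bar g(x)]$. Their measure is at most $|\gamma_i|$ for every $i\in\cP(a,J)$. By \eqref{e:split} and \eqref{e:vis}, for each such $i$ the integral is at most
\[
\bar g(x)\min\{\bar g(x),|\gamma_i|\}\lesssim e(J)\,w(x)\,W\eta\,\big(\min\{\bar g(x),1/W\}+D_i\big).
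\]
Insert \eqref{e:group} and use $1+v(\cP(a,J))\le M(x)$. The total is $\lesssim W\eta\,\sigma^2$.
\end{proof}

\subsection{Summing over launches}
Different products may be hardest to place at different times. The following lemma controls all these times at once, using only that the catalog grows.

\begin{lemma}\label{l:sum}
$\sum_t\sigma_t^2\lesssim\Psi_V$.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:good}(c), $\sum_t\sigma_t^2\lesssim\sum_iv_i\max_{t,J}\varphi_t(i,J)$. We treat the two summands of $\varphi$ separately.

\emph{Large deficits.} Since $w_tM_t\lesssim1$, it suffices to bound $\sum_iv_i\max_tD_{it}$. Let $z=2^j\cdot40/W\le1$, and consider the products with $\max_tD_{it}\in[z,2z)$. Give each one a period and a plausible vector that attain this maximum. Divide $[0,1]$ into $O(1/z)$ intervals of length at most $z/4$. Among these products with profit in a given interval, take one whose period is latest.

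All the others have graduated by that period. By Proposition~\ref{p:deficit}(b), each has weight at most $z/25$ in its own vector, and hence at most $z/8$ in the latest one. The same proposition then bounds their total weight by $O(\lambda/z)$. So scale $z$ contributes $O(z\cdot z^{-1}\cdot\lambda/z)$. The sum over $z$ is $O(\lambda W)=O(1/W)$.

\emph{The remaining term.} For each product, choose $(t,J)$ to maximize $\min\{\bar g_t(x),1/W\}w_t(x)M_t(x)$, where $x=\min J$. Group the products by rounding $\bar g_t(x)$, $w_t(x)$ and $M_t(x)$ down to powers of two $y$, $w$ and $M$. There are $O(\ell^3)$ groups. The total true weight $H$ of a group satisfies
\[
H=O\big(\min\{M/w,\ ML,\ V\}\big).
\]
Indeed, in the period chosen for $i$, the available products with profit at least $r_i-w/2$ weigh at most $2M$. For the first bound, apply this to the member with the latest period in each profit interval of length $w/2$. For the second, apply it to the member with the lowest profit from each launch date. The third bound is trivial.

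The group contributes $O(\min\{y,1/W\}\,wMH)$, which we bound using \eqref{e:vis}. If $y\ge\lambda$, then $M\lesssim1$, and the contribution is $\lesssim1/W$. If $y<\lambda$, then $yM\lesssim\lambda$ and $M\lesssim1/w$, so the contribution is
\[
\lesssim\lambda wH\lesssim\lambda\min\{1/w,\ L,\ wV\}\le\lambda\min\{L,\sqrt V\}.
\]
It is also $O(yM^2)\lesssim1$. Together these bounds give $\lesssim\Psi_V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
The complement of $\mathcal E$ contributes at most $1$. On $\mathcal E$, Lemmas~\ref{l:diff} and~\ref{l:local}(a) give $\OPT_W(v|_{X_t})\le\OPT_W(v^t)$. Since $v^t\in\cU_t$, the choice of $\Gamma_t$ gives $\OPT_W(v^t)-R(\bS^t,v^t)\le\Gamma_t$, whichever offering is played.

By Lemma~\ref{l:diff}, the conditional mean of $R(\bS^t,v^t)-R(\bS^t,v)$ is at most the sum of $\bar u_i\,P_t(\text{customer $t$ passes }i)$ over the products on probation. Summed over $t$, this has expectation at most $K\sum_{n=0}^T\min\{1,2n_0/n\}\lesssim K$.

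Put $\Xi=\sum_t\xi_t$. Lemmas~\ref{l:one} and~\ref{l:sum} and Cauchy--Schwarz give
\[
\sum_t\Gamma_t\lesssim\Xi+\Big(\Psi_V\big(T+W\sqrt{T\Xi}\big)\Big)^{1/2}.
\]
By \eqref{e:xi} and Jensen's inequality, the right side has expectation
\[
\lesssim K+\sqrt{\Psi_VT}+\big(\sqrt{\Psi_VT}\cdot W\sqrt{\Psi_VK}\big)^{1/2}.
\]
Finally, $W^2\Psi_V\le W+\sqrt K\le2K$, so the last term is $O(\sqrt{\Psi_VT}+K)$.
\end{proof}

\section{Lower bounds on the regret}
\begin{theorem}[Lower bound]\label{t:lower}
Let $K\ge2W$ and $L\ge1$, and fix any policy.
\begin{enumerate}
\item[(a)] If $T\ge W$, some instance with a single launch date has $\mathrm{Reg}(T)=\Omega(\sqrt{T/W})$.
\item[(b)] If $T\ge K^5$, some instance has $\mathrm{Reg}(T)=\Omega(\sqrt{\Psi T})$.
\end{enumerate}
\end{theorem}

Both parts use Assouad's method and the following calculation. Suppose $v'_i=v_ie^{x_i}$ with $|x_i|\le1$. For a visit to one tier under $v$, let $x$ equal $x_i$ if $i$ is bought and $0$ if the tier is passed. The Kullback--Leibler divergence between the two laws of this choice is
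\begin{equation}\label{e:kl}
\ln Ee^x-Ex\le E(e^x-1-x)\le Ex^2 .
\end{equation}
The left side does not change if a constant is added to $x$. If two instances generate histories with divergence at most $1/4$, Pinsker's inequality shows that any guess between them is wrong with average probability at least $1/4$.

\subsection{The cost of balancing the tiers}
\begin{proof}[Proof of Theorem~\ref{t:lower}(a)]
Let $\rho=c\sqrt{W/T}$ for a small constant $c$.

If $W=1$, take profits $(1,\frac13)$ and weights $(\frac12e^{\pm\rho},\frac12)$. Under the plus sign, every offering other than $\{1\}$ loses $\Omega(\rho)$. Under the minus sign, $\{1\}$ loses $\Omega(\rho)$. The divergence is at most $4\rho^2T\le1/4$, so the regret is $\Omega(\rho T)$.

For $W\ge2$, let $m=\lfloor W/2\rfloor$ and $a=1/(4W)$. All profits equal $1$. A product is \emph{light}, with weight $\alpha=ae^{-\rho}$, or \emph{heavy}, with weight $\beta=ae^\rho<2\alpha$. There are $m$ known light products and $W-2m$ known heavy ones. There are also $m$ pairs, each with one light and one heavy member in an independent random order. The total weight is less than $1$. With $f(x)=\ln(1+x)$, the profit is $1-\exp(-\sum_kf(v(S_k)))$.

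Let $\chi$ be the affine function that agrees with $f$ at $\beta$ and $2\alpha$. Its slope is at least $1/2$. No set of products has weight strictly between these two points. Since $f''\le-1/4$ on $[0,1]$, every possible tier weight $x$ satisfies
\[
\chi(x)-f(x)\ge(x-\beta)(x-2\alpha)/8\ge0 .
\]
Call a product \emph{misplaced} if it is not offered, or if its tier has weight other than $\beta$ and $2\alpha$. A tier with $n\ge1$ misplaced products has $\chi-f=\Omega(na^2\rho)$. To see this, use $x=\alpha$ for $n=1$, $x\ge\alpha+\beta$ for $n=2$, and $x\ge n\alpha$ for $n\ge3$.

Placing the heavy products alone and the light products in twos fills exactly $W$ tiers and misplaces nothing. The sum $\sum_k\chi(v(S_k))$ depends only on the total weight offered. Hence any offering loses $\Omega(a^2\rho)$ per misplaced product.

In each period, guess that the first member of a pair is heavy exactly when it is alone in a tier. A wrong guess means that this product is misplaced. By \eqref{e:kl}, reversing one pair gives divergence $O(Ta\rho^2)\le1/4$. The average regret is therefore $\Omega(Tma^2\rho)=\Omega(\sqrt{T/W})$.
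\end{proof}

\subsection{The cost of repeated launches}
In the second construction, established products fill all tiers but the last. Each launch makes the contents of the last tier obsolete and creates a new estimation problem there.

\begin{proof}[Proof of Theorem~\ref{t:lower}(b)]
Let $C_2$ be a large constant. If $\min\{L,\sqrt K,W^2\}\le C_2W$, then $\Psi=O(1/W)$, and part (a) applies. Otherwise, put $B=8\lfloor\min\{L,\sqrt K,W^2\}/8\rfloor$. Then $C_2<W\le B\le W^2$ and $\Psi=O(B/W^2)$.

\emph{The instances.} Choose an integer $n_2$ with $B/(80W^2)<2^{-n_2}\le B/(40W^2)$, and let $n_1=W-1-n_2$, which is positive. At time $1$, launch $n_1$ \emph{premium} products with profit $1$ and weight $1/W$, and $n_2$ \emph{standard} products with profit $1/2$ and weight $1$. Together these are the \emph{top} products. Put
\[
q=2^{-n_2}(1+1/W)^{-n_1}=\Theta(B/W^2),\qquad n=\lfloor8T/B\rfloor,\qquad\rho=\sqrt{B/(32nq)} .
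\]
Since $T\ge K^5$ and $W\le B\le\sqrt K$,
\begin{equation}\label{e:small}
\rho B^2/q=O\big(W^3B^{3/2}/\sqrt T\big)=O(K^{-1/4}).
\end{equation}
This is as small as we wish when $C_2$ is large.

There are $B/8$ phases of $n$ periods each. For phase $j$, let $s_j=1/8+j/B\le1/4$ and $\mu_j=s_j/(B+1)$. At its start, launch a set $A_j$ of $2B$ products with profit $s_j$ and a set $A'_j$ of $2B$ products with profit $B\mu_j$. All of them have weight $\frac12e^{\varepsilon_j\rho}$, where the $\varepsilon_j$ are independent random signs. This uses $W-1+B^2/2\le K$ products and at most $L$ dates. Fix a phase $j$, and write $\mu=\mu_j$ and $\beta=v(A_j)=Be^{\varepsilon_j\rho}$. By \eqref{e:small}, $|\beta-B|\le1/500$.

\emph{Step 1: the first $W-1$ tiers are forced.} Call an offering \emph{regular} if, ignoring empty tiers, it starts with all premium products and then all standard products, each alone in a tier. We show that any other offering loses at least $q/B$.

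Let $F$ be a set of products and $i\in F$. Suppose $i$ is not offered, or shares a tier with another product $k$, or comes after a product $k\notin F$. Taking $v_k=1$ in the first case, we claim that
\begin{equation}\label{e:viol}
P(\text{purchase from }F)\le1-q_F-q_Fv_iv_k/3 .
\end{equation}
By Lemma~\ref{l:tier}(b), we may delete all products outside $F$ other than $k$. If $i$ is not offered, that lemma applied to $F\setminus\{i\}$ gives the claim. If $k\in F$, the claim follows from $(1+v_i)(1+v_k)/(1+v_i+v_k)\ge1+v_iv_k/3$.

If $k\notin F$ lies in tier $l$, first remove it. Let $U$ be the remaining weight of that tier, and let $z$ be the conditional probability of passing tiers $l,\dots,W$. Then $\pi_{l-1}z\ge q_F$ and $1/z-1\ge\max\{U,v_i\}$. By Lemma~\ref{l:diff}, restoring $k$ lowers the probability of a purchase from $F$ by
\[
\frac{\pi_{l-1}v_k(1-z)}{1+U+v_k}\ge q_Fv_k\frac{\max\{U,v_i\}}{2+U}\ge\frac{q_Fv_iv_k}3 .
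\]
This proves \eqref{e:viol}. Now every offering earns
\[
\tfrac12P(\text{premium purchase})+(\tfrac12-s_j)P(\text{top purchase})+E\min\{Y,s_j\}.
\]
The regular offering with last tier $A_j$ maximizes both probabilities, and its third term is at least $s_j-q/B$. If the premium products are not first and alone, \eqref{e:viol} shows that the first term falls short by at least $1/(6eW^2)\ge2q/B$. If they are, but the offering is not regular, then \eqref{e:viol} applies to the top products with $v_i=1$ and $v_k\ge0.4$. The second term then falls short by at least $q/30\ge2q/B$.

\emph{Step 2: the last tier.} A regular offering earns a constant plus $q\theta_W$. Suppose its last tier has weight $x$ from $A_j$, weight $y$ from $A'_j$, and weight $z$ from earlier phases. Products from earlier phases have profit at most $s_j-1/B\le B\mu-3\mu$. Thus
\begin{equation}\label{e:last}
\theta_W-B\mu\le\mu\,\frac{x-B-3z}{1+x+y+z},\qquad\text{with equality if }z=0 .
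\end{equation}
Call an offering a \emph{candidate} if it is regular, $x=\beta$ and $z=0$. For candidates, the right side of \eqref{e:last} is at least $-\mu/(500B)$. Any other regular offering has $z\ge0.4$ or $x\le\beta-0.4$, and then the right side is at most $-\mu/(10B)$. Together with Step 1, this shows that every non-candidate loses $\Omega(q/B^2)$.

Guess that $\varepsilon_j=+1$ exactly when fewer than half of the products in $A'_j$ are offered. By \eqref{e:last}, the best candidate has $y=0$ if $\varepsilon_j=+1$ and $y=\beta$ if $\varepsilon_j=-1$. A candidate that guesses wrongly loses $\Omega(q\rho/B)$. So does every non-candidate, since $\rho\le1/B$.

\emph{Step 3: information.} Fix the other signs, and let $\mathcal R$ be the expected regret in phase $j$ when $\varepsilon_j=+1$. Earlier phases reveal nothing about $\varepsilon_j$. For a candidate, flipping $\varepsilon_j$ rescales the whole last tier, which is the same as rescaling the option to pass it. By \eqref{e:kl}, such a period has divergence at most $4\rho^2q/(1+\beta)\le4\rho^2q/B$. Any other period has divergence at most $4\rho^2$, and by Step 2 there are $O(\mathcal RB^2/q)$ such periods in expectation. The divergence up to the end of the phase is therefore at most
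\[
4\rho^2nq/B+O(\rho^2\mathcal RB^2/q)=1/8+O(\rho\mathcal R\cdot\rho B^2/q).
\]
Either $\mathcal R\ge1/\rho$, or \eqref{e:small} makes this at most $1/4$. In the second case, wrong guesses cost $\Omega(nq\rho/B)=\Omega(1/\rho)$ on average. So in both cases the phase has average regret $\Omega(1/\rho)=\Omega(\sqrt n/W)$. Summing over the $B/8$ phases gives $\Omega(\sqrt{BT}/W)=\Omega(\sqrt{\Psi T})$.
\end{proof}

If $T\ge K^2W$, then $K\le\sqrt{\Psi T}$. Theorems~\ref{t:upper} and~\ref{t:lower} therefore match up to logarithmic factors whenever $K\ge2W$ and $T\ge K^5$. When $\min\{L,\sqrt K\}\le W$, they already match for $T\ge K^2W$.

\section{Conclusion}
We have determined how tiers and launches together set the cost of learning in the SMNL bandit. Write $L^*=\min\{L,\sqrt K\}$. For $K\ge2W$ and long horizons, the minimax regret is, up to logarithmic factors,
\[
\sqrt{T/W}\ \text{ if }L^*\le W,\qquad \sqrt{L^*T}/W\ \text{ if }W\le L^*\le W^2,\qquad \sqrt T\ \text{ if }L^*\ge W^2 .
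\]
Tiers thus make learning cheaper even though they make optimization harder, and only many large launches can cancel this advantage.

Several questions remain. We do not know whether the additive term $\tilde O(K)$ can be removed, which matters for short horizons. It would also be useful to reach the same rates with polynomially many calls to an offline solver. Finally, our argument assumes that customers keep browsing until they buy or run out of tiers. With abandonment, the value of an extra tier behaves differently, and the rates may change.

\end{document}
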